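# On the remainders in functional principal component expansions: a short proof

Claude

*Autonomous unpublished manuscript*

**Summary.** Hall and Hosseini-Nasab (2006) expanded the eigenvalues and eigenfunctions of an empirical covariance operator as far as terms of order $n^{-1}$, where $n$ is the sample size. They bounded the remainders uniformly in the argument of the eigenfunction and explicitly in its index. We give a short proof of their theorem. As in their work, the curves are independent and identically distributed, with all moments bounded and with increments that satisfy a Hölder condition in every moment. The bounds apply to each simple eigenvalue whose distance from its neighbours is at least twice the Hilbert–Schmidt error of the covariance estimator. The proof consists of substituting the eigenvalue equation into itself twice, in a norm that controls mean-square and uniform errors together. It also shows that one of the two original assumptions is unnecessary, that two factors in the original bound can be deleted and that one random variable serves for every index.

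*Keywords*: Covariance operator; Eigenfunction; Eigenvalue spacing; Principal component analysis; Reduced resolvent; Stochastic expansion; Uniform bound

## 1. Introduction

Many methods for functional data use a number of principal components that grows with the sample size. To analyse them we need approximations to the empirical eigenvalues $\hat\theta_j$ and eigenfunctions $\hat\psi_j$ whose errors depend on $j$ in a known way. The main theorem of Hall and Hosseini-Nasab (2006), their theorem 2, provides such approximations with remainders of order $n^{-3/2}$. Its delicate feature is that the eigenfunction remainder is bounded in the supremum norm, although the eigenvalue problem is posed in $L_2$.

In this paper we prove that theorem by an elementary argument. Section 2.1 defines the expansions, and Section 2.2 states the result in a somewhat stronger form than the original. It is deduced from a deterministic inequality for two continuous covariance functions. The idea is to rescale the supremum norm so that the true and empirical eigenfunctions both have size at most 1, and to take the larger of this norm and the $L_2$-norm. In the resulting norm the reduced resolvent obeys its usual $L_2$-bound, up to a factor 4, and so uniformity needs no separate treatment. Section 3 compares this argument with others. Proofs are in Appendix A, and from the literature they use only classical theorems, which are stated where they are needed.

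First-order limit theory for functional principal components goes back to Dauxois *et al.* (1982); see also Bosq (2000). The theorem considered here was stated without proof in 2006, and a proof was published by Hall and Hosseini-Nasab (2009). Perturbation expansions in Hilbert space are treated by Kato (1995), Kneip and Utikal (2001), Hall and Horowitz (2007) and Hsing and Eubank (2015). Jirak (2016) and Wahl (2019) gave refinements that are sharper than ours in their dependence on the spectrum, but do not concern the supremum norm. Uniform rates for eigenfunctions were obtained by Li and Hsing (2010) and, for growing $j$ under conditions on the eigenvalues and eigenfunctions, by Zhou *et al.* (2022). The closest recent work is that of Holzmann and Wilk (2026), who transferred first-order $L_2$-theory to the supremum norm for fixed $j$.

## 2. Definition and accuracy of the expansions

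### 2.1. Definition of the remainders

Put $\mathcal I=[0,1]$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\mathcal I)$, and $\|\cdot\|_\infty$ for the supremum norm of a function of one or two variables. Let $X_1,\ldots,X_n$ be independent copies of a random function $X$ on $\mathcal I$. Assume that there is an $\varepsilon>0$ such that, for every $C>0$,

$$
\sup_{t\in\mathcal I}E|X(t)|^C<\infty,\qquad \sup_{u\ne v}E\big[\{|u-v|^{-\varepsilon}|X(u)-X(v)|\}^C\big]<\infty. \tag{2.1}
$$

By Kolmogorov's continuity theorem (Revuz and Yor (1999), theorem I.2.1), the second bound with $C\varepsilon>1$ implies that $X$ has a version with continuous paths. We use that version throughout.

Let $A=X-E(X)$, $A_i=X_i-E(X)$ and $\bar X=n^{-1}\sum_iX_i$, and define the continuous kernels

$$
K(u,v)=E\{A(u)A(v)\},\qquad \hat K(u,v)=\frac1n\sum_{i=1}^n\{X_i(u)-\bar X(u)\}\{X_i(v)-\bar X(v)\}.
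$$

A kernel and its integral operator are given the same symbol. The eigenvalues of $K$ are $\theta_1\ge\theta_2\ge\ldots\ge0$, with orthonormal eigenfunctions $\psi_1,\psi_2,\ldots$. Those of $\hat K$ are $\hat\theta_1\ge\hat\theta_2\ge\ldots\ge 0$, with orthonormal eigenfunctions $\hat\psi_j$ signed so that $\langle\hat\psi_j,\psi_j\rangle\ge0$. Eigenfunctions with positive eigenvalues are continuous. Put

$$
D=\hat K-K,\qquad Z=n^{1/2}D,\qquad Z_{kl}=\langle Z\psi_k,\psi_l\rangle,\qquad |||D|||^2=\iint D^2,
$$

and let $s=\sup_tK(t,t)$ and $\hat s=\sup_t\hat K(t,t)$. The spacing at $\theta_j$ is

$$
g_j=\min(\theta_{j-1}-\theta_j,\ \theta_j-\theta_{j+1}),
$$

with $g_1=\theta_1-\theta_2$. Note that $g_j\le\theta_j$.

When $g_j>0$, the remainders $r_j$ and $\rho_j$ are defined by

$$
\begin{aligned}
\hat\psi_j(t)-\psi_j(t)={}&n^{-1/2}\sum_{k\ne j}\frac{Z_{jk}}{\theta_j-\theta_k}\,\psi_k(t)-\frac1{2n}\,\psi_j(t)\sum_{k\ne j}\frac{Z_{jk}^2}{(\theta_j-\theta_k)^2}\\
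&+\frac1n\sum_{k\ne j}\psi_k(t)\Big\{\sum_{l\ne j}\frac{Z_{jl}Z_{kl}}{(\theta_j-\theta_k)(\theta_j-\theta_l)}-\frac{Z_{jj}Z_{jk}}{(\theta_j-\theta_k)^2}\Big\}+r_j(t),
\end{aligned}\tag{2.2}
$$

$$
\hat\theta_j-\theta_j=n^{-1/2}Z_{jj}+\frac1n\sum_{k\ne j}\frac{Z_{jk}^2}{\theta_j-\theta_k}+\rho_j. \tag{2.3}
$$

These are equations (2.8) and (2.9) of Hall and Hosseini-Nasab (2006). If $K$ has a null space, we let sums over eigenfunctions include an orthonormal basis of it. The additional terms in equations (2.2) and (2.3) vanish with probability 1, because $K\phi=0$ implies that $E\langle A,\phi\rangle^2=0$ and hence that $Z\phi=0$ almost surely.

The expansions are shorter in operator notation. Fix $j$ and define the reduced resolvent

$$
Rf=\sum_{k\ne j}(\theta_j-\theta_k)^{-1}\langle f,\psi_k\rangle\psi_k,
$$

which satisfies $\|Rf\|\le\|f\|/g_j$. Put

$$
\begin{aligned}
\lambda_1&=\langle\psi_j,D\psi_j\rangle, & h_1&=RD\psi_j,\\
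\lambda_2&=\langle\psi_j,Dh_1\rangle, & h_2&=R(D-\lambda_1)h_1-\tfrac12\|h_1\|^2\psi_j.
\end{aligned}\tag{2.4}
$$

Expanding in the basis $\{\psi_k\}$ shows that $h_m$ and $\lambda_m$ are exactly the terms in $n^{-m/2}$ in equations (2.2) and (2.3). Thus

$$
r_j=\hat\psi_j-\psi_j-h_1-h_2,\qquad \rho_j=\hat\theta_j-\theta_j-\lambda_1-\lambda_2. \tag{2.5}
$$

In particular, the numerical series converge absolutely, being inner products, and the series of functions converge in $L_2(\mathcal I)$. Their sums have continuous versions (Appendix A.1), and suprema over $t$ refer to these. Appendix A.3 confirms that, at each fixed $t$, the series converge almost surely to the values of those versions.

### 2.2. Bounds for the remainders

Our main result is the following.

**Theorem 1.** Assume condition (2.1), and put $U_n=10^4\,\|Z\|_\infty^3\,(1+s+\|Z\|_\infty)^{3/2}$. Then $\sup_nE(U_n^C)<\infty$ for every $C>0$. With probability 1, for all $j$ such that $g_j>0$ and

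$$
|||\hat K-K|||\le\tfrac12g_j, \tag{2.6}
$$

we have

$$
\max\Big\{\sup_{t\in\mathcal I}|r_j(t)|,\ |\rho_j|\Big\}\le n^{-3/2}\,U_n\,g_j^{-3}\,\theta_j^{-1/2}. \tag{2.7}
$$

Theorem 2 of Hall and Hosseini-Nasab (2006) assumes conditions (2.1) and (2.6), in a setting where the eigenvalues are distinct. It also assumes that $\theta_j^{-r}E\langle A,\psi_j\rangle^{2r}$ is bounded in $j$ for each integer $r\ge1$. Its conclusion is that the left-hand side of inequality (2.7) is at most

$$
n^{-3/2}\,U_{nj}\,(1-\xi_j)^{-1/2}\,\delta_j^{-3}\,\theta_j^{-1/2}\,s_j, \tag{2.8}
$$

where $\sup_{n,j}E(U_{nj}^C)<\infty$ for every $C>0$, and

$$
\delta_j=\min_{k\le j}(\theta_k-\theta_{k+1}),\qquad \xi_j=\inf_{k\ge j}(1-\theta_k/\theta_j),\qquad s_j=\|\psi_j\|_\infty.
$$

Now $\delta_j\le g_j$ and $s_j\ge\|\psi_j\|=1$. Also $(1-\xi_j)^{-1/2}\ge1$, whether or not $k=j$ is admitted in the infimum. Therefore theorem 1 gives the bound (2.8) with $U_{nj}=U_n$, and without the assumption on the scores $\langle A,\psi_j\rangle$. Since $U_n$ does not depend on $j$, nothing is lost when the bound is used for many indices simultaneously.

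Theorem 1 rests on the next result, which involves no sampling model and does not require $\hat K-K$ to be small.

**Theorem 2.** Let $K$ and $\hat K$ be any two continuous, symmetric, non-negative definite kernels on $\mathcal I^2$, with eigenvalues and eigenfunctions labelled and signed as in Section 2.1. Suppose that $g_j>0$ and $\hat\theta_j>0$, and put

$$
\gamma=8\|\hat K-K\|_\infty/g_j,\qquad M=\max(s/\theta_j,\ \hat s/\hat\theta_j)^{1/2}.
$$

Then the remainders defined by equations (2.4) and (2.5) satisfy

$$
\|r_j\|\le12\gamma^3,\qquad \|r_j\|_\infty\le12M\gamma^3,\qquad |\rho_j|\le g_j\gamma^3. \tag{2.9}
$$

In passing from theorem 2 to theorem 1, condition (2.6) is used only to ensure that $\hat\theta_j\ge\theta_j/2$. The only moment calculation is for $\|Z\|_\infty$, and it involves neither eigenvalues nor eigenfunctions.

## 3. Relation to other arguments

The algebra in our proof is that of Rayleigh–Schrödinger perturbation theory (Kato (1995), chapter II). Identities like (A.6) below are common in work on functional data; see for example Kneip and Utikal (2001), Hall and Horowitz (2007) and Jirak (2016). Inequality (A.1) is the basic pointwise bound for reproducing kernels (Aronszajn, 1950), and the chaining argument in Appendix A.2 is Kolmogorov's. Using the eigenvalue equation to obtain uniform bounds is also an established idea (Li and Hsing, 2010; Holzmann and Wilk, 2026). Our contribution is the norm (A.2) and the resolvent bound (A.4), which combine these ingredients into one short calculation.

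The usual route to a uniform statement has two stages. One first obtains an expansion in $L_2$, typically from a contour integral or from a power series for $(\hat\theta_j-\theta_k)^{-1}$. One then inserts it into $\hat\psi_j=\hat\theta_j^{-1}\hat K\hat\psi_j$ and uses $\|Kf\|_\infty\le s\|f\|$. For a second-order result this means expanding a product of three factors and identifying the outcome with equation (2.2). It also multiplies the $L_2$-error by $\theta_j^{-1}$, as in inequality (11) of Holzmann and Wilk (2026). The bound (2.8) permits only $\theta_j^{-1/2}s_j$, which is of smaller order when, for instance, the $\psi_j$ are trigonometric functions.

The proof below has no second stage. It uses no contour integral, no power series in the perturbation and no random denominators $\hat\theta_j-\theta_k$, and it never estimates a sum over $k$ term by term.

The only earlier proof of the full theorem that is known to us is in the 32-page article of Hall and Hosseini-Nasab (2009), which also contains other results. We have not been able to consult its full text, and so we make no claim about which individual steps it shares with ours.

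## 4. Conclusions

Under conditions (2.1) and (2.6), the second-order expansions of Hall and Hosseini-Nasab follow from a resolvent bound in a suitably scaled norm, two substitutions and a standard moment bound for $\|\hat K-K\|_\infty$. No condition on the standardized principal component scores is required. Since theorem 2 is deterministic, it applies also to other continuous, non-negative definite covariance estimators, including those computed from dependent data, provided that $g_j>0$ and $\hat\theta_j>0$.

## Appendix A: Mathematical details

### A.1. Theory behind theorem 2

Fix $j$ and omit it from the notation. Write $\Delta=\|D\|_\infty$, $\lambda=\hat\theta-\theta$, $h=\hat\psi-\psi$ and $Qf=f-\langle f,\psi\rangle\psi$. Then $\gamma=8\Delta/g$, $R\psi=0$ and $R(\theta-K)=(\theta-K)R=Q$.

Weyl's inequality, a consequence of the min–max formula, states that corresponding ordered eigenvalues of two non-negative compact operators differ by at most the operator norm of their difference (Bosq (2000), lemma 4.2). Hence $|\lambda|\le|||D|||\le\Delta$.

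*Step 1: the norm.* For $f\in L_2(\mathcal I)$ and $t\in\mathcal I$,

$$
(Kf)(t)^2\le K(t,t)\,\langle Kf,f\rangle\le s\,\langle Kf,f\rangle. \tag{A.1}
$$

This follows from the Cauchy–Schwarz inequality $\langle Kf,\phi\rangle^2\le\langle K\phi,\phi\rangle\langle Kf,f\rangle$, on taking $\phi$ to be the uniform density on an interval that shrinks to $t$.

With $f=\psi$, inequality (A.1) gives $\|\psi\|_\infty^2\le s/\theta$. In the same way $\|\hat\psi\|_\infty^2\le\hat s/\hat\theta$. Since $\|\psi\|_\infty\ge1$, we have $\theta\le s$ and $M\ge1$. For continuous $f$ define

$$
\|f\|_*=\max\big(\|f\|,\ M^{-1}\|f\|_\infty\big). \tag{A.2}
$$

Then $\|f\|\le\|f\|_*\le\|f\|_\infty$, and $\|Df\|_\infty\le\Delta\|f\|$. Therefore

$$
\|\psi\|_*=\|\hat\psi\|_*=1,\qquad \|(D-\lambda)f\|_*\le2\Delta\|f\|_*. \tag{A.3}
$$

*Step 2: the resolvent.* We claim that, if $f$ is continuous, then $Rf$ has a continuous version and

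$$
\|Rf\|_*\le4g^{-1}\|f\|_*. \tag{A.4}
$$

Let $\|f\|_*=1$ and $w=Rf$, so that $\|w\|\le1/g$ and

$$
\theta w=Qf+Kw. \tag{A.5}
$$

The right-hand side is continuous, and provides the required version of $w$. Take the inner product of equation (A.5) with $w$ and use $g\le\theta$ to obtain

$$
\langle Kw,w\rangle=\theta\|w\|^2-\langle Qf,w\rangle\le\theta g^{-2}+g^{-1}\le2\theta g^{-2}.
$$

By inequality (A.1), $\|Kw\|_\infty\le(2s\theta)^{1/2}/g\le2^{1/2}M\theta/g$. Also $\|Qf\|_\infty\le\|f\|_\infty+\|\psi\|_\infty\le2M$. Equation (A.5) now gives

$$
\|w\|_\infty\le 2M/\theta+2^{1/2}M/g\le4M/g,
$$

which proves inequality (A.4).

*Step 3: substitution.* Put $T=R(D-\lambda)$. By results (A.3) and (A.4), $\|Tf\|_*\le\gamma\|f\|_*$. Since $R\psi=0$ we have $h_1=T\psi$, and so $\|h_1\|_*\le\gamma$.

The equation $\hat K\hat\psi=\hat\theta\hat\psi$ can be written as $(\theta-K)\hat\psi=(D-\lambda)\hat\psi$. Applying $R$ to it gives $Q\hat\psi=T\hat\psi$, and taking its inner product with $\psi$ gives $\langle\psi,(D-\lambda)\hat\psi\rangle=0$. Let $c=\langle\hat\psi,\psi\rangle\in[0,1]$, so that $\hat\psi=c\psi+Q\hat\psi$ and $1-c=\frac12\|h\|^2$. The two identities become

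$$
h=T\hat\psi-\tfrac12\|h\|^2\psi,\qquad \lambda-\lambda_1=\langle\psi,(D-\lambda)h\rangle. \tag{A.6}
$$

Now $\frac12\|h\|^2=1-c\le(1-c^2)^{1/2}=\|Q\hat\psi\|=\|T\hat\psi\|\le\gamma$. Hence identities (A.6) give

$$
\|h\|_*\le2\gamma,\qquad |\lambda-\lambda_1|\le4\Delta\gamma=\tfrac12g\gamma^2.
$$

Substituting $\hat\psi=\psi+h$ in the first identity, we find that

$$
h-h_1=Th-\tfrac12\|h\|^2\psi,\qquad\text{whence}\qquad \|h-h_1\|_*\le4\gamma^2. \tag{A.7}
$$

By definition (2.4), $h_2=Th_1+(\lambda-\lambda_1)Rh_1-\frac12\|h_1\|^2\psi$. Subtracting this from the identity in result (A.7) gives

$$
r=T(h-h_1)-(\lambda-\lambda_1)Rh_1-\tfrac12\langle h-h_1,h+h_1\rangle\psi.
$$

Bounding the three terms in turn,

$$
\|r\|_*\le\gamma\cdot4\gamma^2+\tfrac12g\gamma^2\cdot4g^{-1}\gamma+\tfrac12\cdot4\gamma^2\cdot3\gamma=12\gamma^3.
$$

This proves the first two bounds in result (2.9).

Finally, $\langle\psi,h_1\rangle=0$, so $\lambda_2=\langle\psi,(D-\lambda)h_1\rangle$. Subtracting this from the second identity in (A.6) gives

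$$
|\rho|=|\langle\psi,(D-\lambda)(h-h_1)\rangle|\le2\Delta\cdot4\gamma^2=g\gamma^3.
$$

This completes the proof of theorem 2.

### A.2. Theory behind theorem 1

To derive inequality (2.7), put $N=\|Z\|_\infty$, so that $\gamma=8n^{-1/2}N/g_j$ and $\hat s\le s+N$. Under condition (2.6), Weyl's inequality gives $\hat\theta_j\ge\theta_j-g_j/2\ge\theta_j/2>0$. Hence $M^2\le2(s+N)/\theta_j$, and theorem 2 yields

$$
\|r_j\|_\infty\le12\cdot8^3\cdot2^{1/2}\,(s+N)^{1/2}N^3\,n^{-3/2}g_j^{-3}\theta_j^{-1/2}.
$$

Since $g_j\le\theta_j\le s^{3/2}\theta_j^{-1/2}$, it also yields

$$
|\rho_j|\le8^3\,s^{3/2}N^3\,n^{-3/2}g_j^{-3}\theta_j^{-1/2}.
$$

Inequality (2.7) follows, because $12\cdot8^3\cdot2^{1/2}<10^4$.

It remains to show that every moment of $N$ is bounded in $n$. We have

$$
Z(u,v)=Y_1(u,v)-n^{-1/2}\,Y_2(u)\,Y_2(v),
$$

where

$$
Y_1(u,v)=n^{-1/2}\sum_i\{A_i(u)A_i(v)-K(u,v)\},\qquad Y_2(u)=n^{-1/2}\sum_iA_i(u).
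$$

Thus $N\le\|Y_1\|_\infty+\|Y_2\|_\infty^2$. Let $Y$ denote either $Y_1$ or $Y_2$, viewed as a continuous function of $x=(u,v)\in\mathcal I^2$. Write $|V|_p=(E|V|^p)^{1/p}$, and take any $p>\max(2,2/\varepsilon)$.

For independent and identically distributed $V_i$ with zero mean, and $p\ge 2$, the Marcinkiewicz–Zygmund inequality gives $|n^{-1/2}\sum_iV_i|_p\le c_p|V_1|_p$, where $c_p$ depends only on $p$ (Chow and Teicher (1997), section 10.3). Apply it to $Y(0)$ and to the increments of $Y$. The process $A$ inherits condition (2.1), and

$$
A(u)A(v)-A(u')A(v')=\{A(u)-A(u')\}A(v)+A(u')\{A(v)-A(v')\}.
$$

Centring at most doubles $|\cdot|_p$. So, by the Cauchy–Schwarz inequality, there is a constant $B$, not depending on $n$, such that

$$
|Y(0)|_p\le B,\qquad |Y(x)-Y(y)|_p\le B|x-y|^\varepsilon,
$$

where $|x-y|$ is the larger of the two co-ordinate distances.

For $x\in[0,1)^2$, let $x_m$ be obtained by rounding both co-ordinates down to multiples of $2^{-m}$. By continuity,

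$$
Y(x)=Y(0)+\sum_{m\ge1}\{Y(x_m)-Y(x_{m-1})\}.
$$

The point $x_m$ takes $4^m$ values, determines $x_{m-1}$ and lies within $2^{-m}$ of it. Bounding the largest $p$th power of an increment by the sum of the $p$th powers, we obtain

$$
\big|\,\|Y\|_\infty\big|_p\le B\sum_{m\ge0}4^{m/p}\,2^{-m\varepsilon}<\infty.
$$

The bound is free of $n$, and $p$ is arbitrarily large. Hence all moments of $N$, and of $U_n$, are bounded in $n$. This completes the proof of theorem 1.

### A.3. Pointwise convergence of the series

This section is not needed for the bounds. It shows that, under condition (2.1), for $g_j>0$ and each fixed $t$, the series in equation (2.2) converge almost surely to the values at $t$ of their continuous versions. We may suppose that every $\theta_k$ is positive, since otherwise the sums are almost surely finite. We use Mercer's theorem, which states that $K(u,v)=\sum_k\theta_k\psi_k(u)\psi_k(v)$ uniformly on $\mathcal I^2$.

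Let $\mathcal S$ be the linear space of continuous $f$ for which $\sum_{k\le m}\langle f,\psi_k\rangle\psi_k(t)\to f(t)$ as $m\to\infty$. By Mercer's theorem $\mathcal S$ contains the range of $K$, and then equation (A.5) shows that $R$ maps $\mathcal S$ into itself. The range of $\hat K$ lies in the span of $A_1,\ldots,A_n$. By definition (2.4), it therefore suffices to prove that $A\in\mathcal S$ almost surely.

The variables $V_k=\langle A,\psi_k\rangle\psi_k(t)$ are orthogonal, and

$$
\tau_m^2\equiv E\Big\{A(t)-\sum_{k\le m}V_k\Big\}^2=\sum_{k>m}\theta_k\psi_k(t)^2=\sum_{k>m}E(V_k^2).
$$

Let $\phi$ be the uniform density on an interval $J\subseteq\mathcal I$ of length $m^{-1/2}$ that contains $t$. Write $\psi_k(t)=\{\psi_k(t)-\langle\psi_k,\phi\rangle\}+\langle\psi_k,\phi\rangle$. Minkowski's and Bessel's inequalities give

$$
\tau_m\le\sup_{u\in J}\Big[\sum_k\theta_k\{\psi_k(t)-\psi_k(u)\}^2\Big]^{1/2}+\theta_m^{1/2}\|\phi\|=O(m^{-\varepsilon/2}+m^{-1/4}),
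$$

because the sum in square brackets equals $E\{A(t)-A(u)\}^2$, and $m\theta_m\le\sum_k\theta_k\le s$.

Summing over the blocks $2^i<k\le2^{i+1}$ now shows that $\sum_kE(V_k^2)\log^2k<\infty$. By the Rademacher–Menshov theorem (Doob (1953), chapter IV, section 4), a series of orthogonal random variables with this property converges almost surely. Its sum is $A(t)$, since $\tau_m\to0$.
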